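# Event-Triggered Consensus with Coupled Nonlinear Outputs: Cycle Length Sets the Required Order of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the event-triggered controller of Yi, Zhang, Yang, Wu and Johansson for single integrators on a fixed digraph with a directed spanning tree. The output map may couple the coordinates and need not be Lipschitz or a gradient. We assume that it is continuous and $(c+1)$-cyclically monotone, where $c\ge2$ bounds the lengths of the directed cycles. The triggering thresholds are continuous, positive and tend to zero, and they must be integrable unless the output map is bounded or a convex gradient. Then there is no Zeno behavior. On a strongly connected digraph, consensus is reached from all initial states with weighted average $\nu$ if and only if $\nu$ is an extreme point of its level set under the output map. On the other digraphs, with the average taken over the roots, the condition is that this level set is $\{\nu\}$. In dimension at least two, the order $c+1$ cannot be lowered to $c$. We also treat nonmonotone componentwise outputs, and obtain decay rates and positive minimum inter-event times under additional conditions.

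## 1 INTRODUCTION

In a consensus protocol, agents use information from their neighbors to approach a common state [1]. Sensors often deliver only a nonlinear function of that state. Scalar increasing nonlinearities were treated in [2], and sign-preserving nonlinearities of relative states in [3]. Under output saturation, consensus depends on the initial states, and exact conditions for continuous communication were found in [4, 5].

Event-triggered control replaces continuous communication by broadcasts at isolated times [6, 7]. One must then exclude Zeno behavior, that is, infinitely many broadcasts in finite time. For linear agents, later work provides designable inter-event times [8] and adaptive protocols on digraphs [9]. The work closest to ours is that of Yi, Zhang, Yang, Wu and Johansson [10]. Their output map acts componentwise, and each component is nondecreasing, locally Lipschitz and strictly increasing on $[-h,h]$. With exponentially decaying thresholds, they prove consensus on strongly connected digraphs when the weighted initial average lies in $[-h,h]^p$. For digraphs with a spanning tree, they also require a positive lower slope on $[-h,h]$ and an average in $(-h,h)^p$.

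Their Lyapunov function is a primitive of the output map. A sensor that mixes coordinates, such as a misaligned one, generally has no primitive. Existing nonlinear results for coupled coordinates also use convex potentials, on undirected graphs: see [11], which assumes cyclic monotonicity of all orders, and [12, Remark 2]. A passivity approach to digraphs is developed in [13]. For linear systems, it is known that cycle lengths restrict the spectrum [14] and that the admissible rotation of the coupling depends on the graph [15, 16].

In this paper, we keep the controller of [10] and show that a finite order of cyclic monotonicity can replace the primitive. The contributions are as follows.

1. For continuous $(c+1)$-cyclically monotone outputs, we characterize the averages that guarantee consensus (Theorems 1 and 2). The thresholds must be integrable or, for bounded outputs and convex gradients, merely tend to zero. These results contain both theorems of [10].
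2. In dimension at least two, order $c$ fails on the ring of $c$ agents. For strictly cyclically monotone outputs and integrable thresholds, we find the exact order needed on each strongly connected digraph when its weights are arbitrary (Theorem 3).
3. For continuous componentwise outputs and integrable thresholds, a sign condition at one point can replace monotonicity. It is also necessary if the digraph is not strongly connected (Theorem 4).
4. In the setting of item 1, with local Lipschitz and slope bounds, thresholds of a common and sufficiently slow decay give a matching rate and a positive minimum inter-event time (Theorem 5).

The main step is to split the Laplacian along directed cycles and insert one extra point into each cycle. This bounds the dissipation from below by Fitzpatrick's function [17] on every link. To our knowledge, this use of finite-order cyclic monotonicity in nonlinear consensus is new.

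Section 2 collects the preliminaries and Section 3 proves the results. Section 4 gives examples, and Section 5 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and $\mathrm i$ is the imaginary unit. The letter $C$ denotes positive constants that do not depend on time. Differential inequalities hold almost everywhere.

## 2 PRELIMINARIES

### 2.1 Algebraic Graph Theory

Let $\mathcal G$ be a weighted digraph on $n\ge2$ agents, with $a_{ij}>0$ if there is a link from $j$ to $i\ne j$ and $a_{ij}=0$ otherwise. Its Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Throughout, $\mathcal G$ has a directed spanning tree, so $\ker L=\operatorname{span}\{\mathbf 1\}$.

Order the strongly connected components $\mathcal C_1,\dots,\mathcal C_M$ so that links between components go from lower to higher indices. Then $\mathcal C_1$ is the set of roots. By the Perron–Frobenius theorem, each component $\mathcal C$ has unique weights $\xi_i>0$, $i\in\mathcal C$, of sum one, such that the numbers $f_{ij}=\xi_ia_{ij}$ satisfy
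$$\sum_{j\in\mathcal C}f_{ij}=\sum_{j\in\mathcal C}f_{ji},\qquad i\in\mathcal C .$$
Such a balanced flow is a positive combination of directed cycles $\sigma$ (see, e.g., [18]):
$$f_{ij}=\sum_{\sigma\ \text{containing}\ j\to i}\omega_\sigma,\qquad \omega_\sigma>0,\quad i,j\in\mathcal C. \tag{1}$$
Indeed, a nonzero balanced flow contains a cycle in its support, and subtracting the largest possible multiple of that cycle removes a link.

The *cycle index* $c$ of $\mathcal G$ is the least integer $c\ge2$ such that every component has a decomposition (1) with cycles of length at most $c$. If no directed cycle is longer than $\ell\ge2$, then $c\le\ell$. Undirected graphs of any size have $c=2$, and the directed ring has $c=n$.

For a component $\mathcal C$, put $d_i=\sum_{j\notin\mathcal C}a_{ij}$. All $d_i$ vanish on $\mathcal C_1$, and every other component has some $d_i>0$. On $(\mathbb R^p)^{\mathcal C}$ define
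$$\langle x,y\rangle_\xi=\sum_{i\in\mathcal C}\xi_ix_i^\top y_i,\qquad (L_{\mathcal C}y)_i=\sum_{j\in\mathcal C}a_{ij}(y_i-y_j)+d_iy_i ,$$
and let $\|\cdot\|_\xi$ be the associated norm. Let $H=\{x:\sum_i\xi_ix_i=0\}$ if $\mathcal C=\mathcal C_1$, and let $H$ be the whole space otherwise. Write $\Pi$ for the orthogonal projection onto $H$.

**Lemma 1.** *$L_{\mathcal C}$ maps into $H$, and $L_{\mathcal C}\Pi=L_{\mathcal C}$. There is $\gamma>0$ such that, on every component,*
$$\langle y,L_{\mathcal C}y\rangle_\xi=\frac12\sum_{i,j\in\mathcal C}f_{ij}\|y_i-y_j\|^2+\sum_{i\in\mathcal C}\xi_id_i\|y_i\|^2\ge\gamma\|\Pi y\|_\xi^2 .$$

**Proof:** The identities follow from the balance of $f$ and from $L\mathbf 1=0$. The quadratic form vanishes only if all $y_i$ are equal and, when $\mathcal C\ne\mathcal C_1$, zero. Hence it is positive definite on $H$. ∎

### 2.2 Multi-Agent Systems with Nonlinear Output

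The agents obey
$$\dot x_i=u_i,\qquad y_i=g(x_i),\qquad i=1,\dots,n, \tag{2}$$
where $g:\mathbb R^p\to\mathbb R^p$ is continuous. For points $s_1,\dots,s_m$, with $s_0=s_m$, define the cycle sum
$$S(s_1,\dots,s_m)=\sum_{q=1}^m s_q^\top\big(g(s_q)-g(s_{q-1})\big).$$
The map $g$ is *$N$-cyclically monotone*, or *$N$-monotone* for short, if $S\ge0$ whenever $m\le N$ [19, 20]. It is *strictly* $N$-monotone if, in addition, these sums vanish only when all the points coincide. Order $2$ is ordinary monotonicity.

**Assumption 1.** *$g$ is continuous and $(c+1)$-monotone.*

Gradients of differentiable convex functions are $N$-monotone for every $N$, as one sees by summing the tangent inequality around the cycle. They include all componentwise continuous nondecreasing maps and all projections onto closed convex sets. Section 4 gives saturating maps that satisfy Assumption 1 and are not gradients.

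We use the level sets $Z(\nu)=\{s:g(s)=g(\nu)\}$ and the function
$$\Gamma(s,b)=\sup_{z\in\mathbb R^p}(z-s)^\top(b-g(z))\in[0,\infty],$$
which is the Fitzpatrick function of $g$ minus $s^\top b$. Part (i) of the next lemma is classical [17], and part (ii) is the Fitzpatrick-function viewpoint of [20] applied to one link of a cycle.

**Lemma 2.** *Suppose that Assumption 1 holds.*

*(i) $\Gamma(s,b)=0$ if and only if $b=g(s)$. Every $Z(\nu)$ is convex.*

*(ii) If $2\le m\le c$, then $S(s_1,\dots,s_m)\ge\Gamma(s_q,g(s_{q-1}))$ for every $q$. In particular, if $g(0)=0$, then $s^\top g(s)\ge\Gamma(s,0)$.*

**Proof:** (i) Monotonicity gives $\Gamma(s,g(s))=0$. If $b\ne g(s)$, the point $z=s+\tau(b-g(s))$ gives a positive value for small $\tau>0$, by continuity. Thus $Z(\nu)=\{s:\Gamma(s,g(\nu))\le0\}$ is an intersection of half-spaces.

(ii) Insert $z$ between $s_{q-1}$ and $s_q$. The new cycle has at most $c+1$ points, and its sum equals
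$$S(s_1,\dots,s_m)-(z-s_q)^\top\big(g(s_{q-1})-g(z)\big).$$
This is nonnegative for every $z$, which proves the inequality. The last claim follows from $S(0,s)=s^\top g(s)$. ∎

## 3 EVENT-TRIGGERED CONTROL

Agent $i$ broadcasts at times $0=t^i_1<t^i_2<\cdots$. Let $\hat y_i(t)$ be its latest broadcast output, and let $e_i=\hat y_i-y_i$. The controller is
$$u_i=-\sum_jL_{ij}\hat y_j,\qquad t^i_{k+1}=\inf\{t>t^i_k:\|y_i(t)-y_i(t^i_k)\|\ge\epsilon_i(t)\}. \tag{3}$$
The thresholds $\epsilon_i:[0,\infty)\to(0,\infty)$ are always continuous and tend to zero. We put $\epsilon=\max_i\epsilon_i$ and call the thresholds *integrable* if $\int_0^\infty\epsilon<\infty$.

The thresholds in [10] are $\epsilon_i(t)=\sqrt{\alpha_i}e^{-\beta_it/2}$. There an agent fires at the last moment up to which $\|e_i\|\le\epsilon_i$. Our estimates use only that $\|e_i\|\le\epsilon_i$ and that the error reaches the threshold at each event, so they apply to either convention.

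**Assumption 2.** *At least one of the following holds: (a) the thresholds are integrable; (b) $g$ is the gradient of a convex function; (c) $g$ is bounded.*

The *root average* $\nu=\sum_{i\in\mathcal C_1}\xi_ix_i(t)$ is constant by Lemma 1, so it is the only possible consensus value. We call $\nu$ a *consensus point* if, from every initial state with root average $\nu$, the solution exists for all time without Zeno behavior and $x_i(t)\to\nu$ for all $i$.

In the proofs we take $\nu=0$ and $g(0)=0$, and write $Z=Z(0)$. This loses nothing, because replacing $g$ by $g(\nu+\cdot)-g(\nu)$ preserves the inputs, the events and the assumptions.

Fix a component $\mathcal C$, and let $x$ and $y$ denote the states and outputs of its agents. Then
$$\dot x=-L_{\mathcal C}y+w,\qquad w_i=\sum_{j\notin\mathcal C}a_{ij}y_j-\sum_{j=1}^nL_{ij}e_j, \tag{4}$$
with $x,w\in H$. Put $r=\|x\|_\xi$ and $E(x)=\langle x,L_{\mathcal C}y\rangle_\xi$. Let $\eta(t)$ be the largest $\|y_j(t)\|$ in the earlier components, with $\eta=0$ for $\mathcal C_1$. From (4),
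$$\frac12\frac{d}{dt}r^2\le-E(x)+\eta\sum_{i\in\mathcal C}\xi_id_i\|x_i\|+C\epsilon r. \tag{5}$$

**Lemma 3.** *Under Assumption 1,*
$$E(x)\ge\frac1c\sum_{i,j\in\mathcal C:\,f_{ij}>0}f_{ij}\Gamma(x_i,y_j)+\sum_{i\in\mathcal C}\xi_id_i\,x_i^\top y_i, \tag{6}$$
*and every term on the right is nonnegative. If $x\in H$ and $E(x)=0$, then $x_i\in Z$ for all $i\in\mathcal C$.*

**Proof:** Let $x_\sigma$ list the states along the cycle $\sigma$. By (1),
$$E(x)=\sum_\sigma\omega_\sigma S(x_\sigma)+\sum_i\xi_id_i\,x_i^\top y_i. \tag{7}$$
Average Lemma 2(ii) over the at most $c$ links of each cycle and use (1) again. This gives (6), and the terms are nonnegative by Lemma 2.

If $E(x)=0$, Lemma 2(i) gives $y_i=y_j$ on every link of $\mathcal C$, so all $x_i$ lie in one level set. For $\mathcal C_1$, this convex set contains $\sum_i\xi_ix_i=0$, so it is $Z$. For any other component, choose $i$ with $d_i>0$. Then $\Gamma(x_i,0)\le x_i^\top y_i=0$, so the common output is zero. ∎

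**Lemma 4.** *Let $[0,T)$ be the maximal interval on which (2)–(3) define a solution. If $T<\infty$, the state is unbounded on $[0,T)$. Under Assumption 1, $T=\infty$, so there is no Zeno behavior.*

**Proof:** The state is affine in $t$ between events, so $T<\infty$ requires infinitely many events before $T$. If the state is bounded, so are the inputs, and each $y_i$ is uniformly continuous on $[0,T)$. Between consecutive events of agent $i$, its output changes by at least $\min_{[0,T]}\epsilon_i>0$. Hence there are only finitely many events, a contradiction.

Under Assumption 1, (5) and $E\ge0$ give
$$r(t)\le r(0)+C\int_0^t(\eta+\epsilon). \tag{8}$$
By induction over the components, the state is bounded on bounded intervals. ∎

The next lemma handles thresholds that are not integrable. Its second case uses a fluid-limit argument of the kind familiar from queueing theory [21].

**Lemma 5.** *Suppose that Assumption 1 and Assumption 2(b) or 2(c) hold. Suppose also that $0$ is the only point of $H$ whose entries all lie in $Z$. If $w(t)\to0$ in (4), then $x(t)\to0$.*

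**Proof:** We may assume $H\neq\{0\}$. The map $G(x)=\Pi y$ is continuous and monotone on $H$, and $\dot x=-L_{\mathcal C}G(x)+w$. By Lemma 2, $\langle x,G(x)\rangle_\xi\ge\sum_i\xi_i\Gamma(x_i,0)>0$ for $x\in H\setminus\{0\}$. Let $\mu>0$ be the minimum of the left side on the unit sphere of $H$. Monotonicity along rays gives
$$\langle x,G(x)\rangle_\xi\ge\mu\|x\|_\xi\quad\text{for }\|x\|_\xi\ge1. \tag{9}$$
We first show that $r$ is bounded.

*Case (b).* Write $g=\nabla\Phi$ with $\Phi(0)=0$. By (9),
$$W(x):=\sum_i\xi_i\Phi(x_i)=\int_0^1\langle x,G(\tau x)\rangle_\xi\,d\tau\ge\mu(r-1).$$
Lemma 1 gives $\dot W\le-\gamma\|G\|_\xi^2+\|G\|_\xi\|w\|_\xi$. This is nonpositive when $r\ge1$ and $\|w\|_\xi\le\gamma\mu$. Hence $W$ and $r$ are bounded.

*Case (c).* Let $\bar G=\sup\|G\|_\xi$ and $\psi(v)=\sup_{z\in H}\langle v,G(z)\rangle_\xi$ for $v\in H$. The function $\psi$ is Lipschitz, and $\mu\|v\|_\xi\le\psi(v)\le\bar G\|v\|_\xi$. Put $T_0=\bar G/(\gamma\mu^2)$. We claim that, whenever $t$ and $R=r(t)$ are both large enough, $r$ falls to $R/2$ within time $T_0R$.

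If not, there are $t_q\to\infty$ with $R_q=r(t_q)\to\infty$ such that $X_q(\tau)=x(t_q+R_q\tau)/R_q$ has norm greater than $1/2$ on $[0,T_0]$. Put $Y_q=G(R_qX_q)$. The $X_q$ are equi-Lipschitz and the $Y_q$ are bounded. Along a subsequence, $X_q\to X$ uniformly and $Y_q\to Y$ weakly in $L^2$. The limits satisfy
$$\dot X=-L_{\mathcal C}Y,\qquad \|X(0)\|_\xi=1,\qquad \|X(\tau)\|_\xi\ge1/2 .$$
For all $v,z\in H$ we have
$$\langle v,Y_q\rangle_\xi\le\psi(v),\qquad \langle X_q-z/R_q,\,Y_q-G(z)\rangle_\xi\ge0 .$$
Integrate over measurable sets and pass to the limit, for $v$ and $z$ in a countable dense set. For almost every $\tau$, this yields $\langle v,Y(\tau)\rangle_\xi\le\psi(v)$ for all $v$, and $\langle X(\tau),Y(\tau)\rangle_\xi=\psi(X(\tau))$.

It follows that $\|Y(\tau)\|_\xi\ge\mu$, and that $\psi(X(\cdot))-\langle X(\cdot),Y(\tau)\rangle_\xi$ has a minimum at $\tau$. Therefore
$$\frac{d}{d\tau}\psi(X)=\langle\dot X,Y\rangle_\xi\le-\gamma\mu^2 .$$
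Thus $\psi(X(T_0))\le0$, which contradicts $X(T_0)\ne0$ and proves the claim. For a fixed large $R$, every late excursion of $r$ above $R$ therefore lasts at most $T_0R$. Since $\dot x$ is bounded, so is $r$.

*Convergence.* Let $r\le R$ for all time, and fix $\delta\in(0,R)$. By Lemma 3, $E$ has a positive minimum $E_\delta$ on $\{x\in H:\delta\le\|x\|_\xi\le R\}$. For large $t$ and $r\ge\delta$,
$$\tfrac12\tfrac{d}{dt}r^2\le-E_\delta+R\|w\|_\xi\le-E_\delta/2 .$$
Hence $r\le\delta$ eventually. ∎

### 3.1 Strongly Connected Digraphs

**Theorem 1.** *Let $\mathcal G$ be strongly connected and let Assumption 1 hold. Then the closed loop (2)–(3) has the following properties.*

*(i) There is no Zeno behavior.*

*(ii) If the thresholds are integrable, then $y_i(t)\to g(\nu)$ for all $i$, from every initial state.*

*(iii) Under Assumption 2, $\nu$ is a consensus point if and only if it is an extreme point of $Z(\nu)$.*

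**Proof:** (i) This is Lemma 4.

(ii) Here $\eta=0$, so (8) bounds $r$. Integrating (5) then gives $\int_0^\infty E(x(t))\,dt<\infty$. Since $x$ and $\dot x$ are bounded, $E(x(t))$ is uniformly continuous, and it tends to zero by Barbalat's lemma. By Lemma 3, every limit point of $x(t)$ has all its entries in $Z$. Hence $y_i(t)\to0$.

(iii) Let $0$ be an extreme point of $Z$. Since all $\xi_i$ are positive, $0$ is the only point of $H$ with all entries in $Z$. In case (a), the proof of (ii) gives $x(t)\to0$. In cases (b) and (c), we have $\|w\|_\xi\le C\epsilon\to0$, and Lemma 5 applies.

If $0$ is not extreme, choose $v\ne0$ with $\pm v\in Z$. Take $x_1(0)=\xi_2v$, $x_2(0)=-\xi_1v$, and all other states zero. The root average is zero and all outputs vanish. This state is stationary and is not a consensus state. ∎

**Remark 1.** Under the hypotheses of [10, Theorem 1], $Z(\nu)$ is a product of intervals, and the $l$-th interval meets $[-h,h]$ only at $\nu_l$. Thus $\nu$ is an extreme point, and that theorem follows. For such outputs, Theorem 1 also removes the Lipschitz condition and every requirement on the decay rate of the thresholds.

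### 3.2 Directed Spanning Trees

A component outside $\mathcal C_1$ is driven by upstream outputs. Even with integrable thresholds, we know only that these outputs tend to zero, so a further estimate is needed.

**Theorem 2.** *Let $\mathcal G$ have a directed spanning tree without being strongly connected, and let Assumptions 1 and 2 hold. Then (i) the closed loop (2)–(3) has no Zeno behavior; (ii) $\nu$ is a consensus point if and only if $Z(\nu)=\{\nu\}$.*

**Proof:** (i) This is Lemma 4.

(ii) If $Z$ contains $s\ne0$, place the roots at $0$ and all other agents at $s$. This state is stationary, so $0$ is not a consensus point.

Now let $Z=\{0\}$. The roots evolve autonomously, and they converge to zero by Theorem 1 (trivially so if there is only one). Let $\mathcal C$ be another component, and assume inductively that all earlier components converge to zero. Then $\eta\to0$ and $w\to0$, so Lemma 5 settles cases (b) and (c). It remains to treat integrable thresholds.

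By Lemma 2, $s^\top g(s)>0$ for $s\ne0$. As in (9), for each $\delta>0$ there is $\mu_\delta>0$ with
$$s^\top g(s)\ge\mu_\delta\|s\|\quad\text{for }\|s\|\ge\delta. \tag{10}$$

We claim that $E_\delta:=\inf\{E(x):\|x\|_\xi\ge\delta\}$ is positive. Consider any sequence of states, bounded or not, along which $E\to0$. If $d_j>0$, then $x_j\to0$ by (6) and (10). Next, suppose that $x_j\to0$ and that $j\to i$ is a link in $\mathcal C$. Then $y_j\to0$, and $\Gamma(x_i,y_j)\to0$ by (6). For any $\delta'>0$ and $\|x_i\|\ge\delta'$, the choice $z=\delta'x_i/\|x_i\|$ gives
$$\Gamma(x_i,y_j)\ge(\|x_i\|-\delta')(\mu_{\delta'}-\|y_j\|).$$
Hence $x_i\to0$. Since $\mathcal C$ is strongly connected, the whole sequence tends to zero, and the claim follows.

Once $\eta\le\mu_1/2$, (10) gives $\eta\|s\|\le\frac12s^\top g(s)+\eta$ for every $s$. So (5) and (6) imply
$$\frac12\frac{d}{dt}r^2\le-\frac12E(x)+C\eta+C\epsilon r .$$
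Fix $\delta>0$. After some time $t_0$,
$$\dot r\le-\frac{E_\delta}{4r}+C\epsilon\quad\text{whenever }r\ge\delta. \tag{11}$$
Consequently,
$$r(t)\le\max\{r(t'),\delta\}+C\int_{t'}^\infty\epsilon\qquad\text{for }t\ge t'\ge t_0 .$$
In particular, $r$ is bounded, and then (11) shows that $r\ge\delta$ cannot hold on a half-line. Taking arbitrarily large $t'$ with $r(t')<\delta$, we obtain $\limsup r\le\delta$. Thus $r\to0$, which completes the induction. ∎

**Remark 2.** Under the hypotheses of [10, Theorem 2], $Z(\nu)=\{\nu\}$. That theorem therefore holds without its Lipschitz and slope conditions. For saturation, Theorem 2 shows that the strict inequality $|\nu_l|<h$ cannot be relaxed when some agent is not a root. The necessity statements in Theorems 1 and 2 concern all initial states with a given root average. Individual initial states may reach consensus even when the conditions fail.

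### 3.3 Sharpness of the Order

**Theorem 3.** *Let $p\ge2$ and let the thresholds be integrable.*

*(i) For every $c\ge2$, consider the directed ring of $c$ agents with unit weights. There is an invertible linear $c$-monotone map $g$ for which no $\nu$ is a consensus point.*

*(ii) Fix the links of a strongly connected digraph whose longest directed cycle has length $\ell$, and let $N\ge2$. Every $\nu$ is a consensus point, for all positive link weights and all continuous strictly $N$-monotone $g$, if and only if $N\ge\ell$.*

**Proof:** Suppose first that $N\ge\ell$ in (ii). By (7), $E\ge0$, with equality only when all states coincide. Hence $E$ is positive on $H\setminus\{0\}$. The arguments of Lemma 4 and Theorem 1(ii) exclude Zeno behavior and show that $x$ is bounded and $E(x(t))\to0$. Thus $x(t)\to0$.

For the negative statements, identify $\mathbb R^2$ with $\mathbb C$ and let $g(s)=e^{-\mathrm i\theta}s$. If $p>2$, use the identity on the remaining coordinates. Writing $s_q=m^{-1/2}\sum_{l=0}^{m-1}\hat s_le^{2\pi\mathrm ilq/m}$, we find
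$$S(s_1,\dots,s_m)=2\sum_{l=1}^{m-1}\sin\frac{\pi l}{m}\,\sin\Big(\theta+\frac{\pi l}{m}\Big)|\hat s_l|^2. \tag{12}$$
So $g$ is $N$-monotone for $|\theta|\le\pi/N$, and strictly so for $|\theta|<\pi/N$. This recovers Asplund's example [19, 20].

The unit-weight ring of length $\ell$ has the Laplacian eigenvalue $\Lambda=1-e^{2\pi\mathrm i/\ell}$, and
$$\operatorname{Re}(e^{-\mathrm i\theta}\Lambda)=2\sin(\pi/\ell)\sin(\pi/\ell-\theta).$$
For (i), take $\ell=c$ and $\theta=\pi/c$. For (ii) with $N<\ell$, take $\pi/\ell<\theta<\pi/N$. Give weight one to the links of a longest cycle and a small positive weight to all other links. By continuity of eigenvalues, in both cases $L$ has an eigenvalue $\Lambda\ne0$ with $\operatorname{Re}(e^{-\mathrm i\theta}\Lambda)\le0$.

Choose $v\ne0$ with $v^\top L=\Lambda v^\top$, so that $v^\top\mathbf 1=0$. The complex number $\zeta=\sum_iv_ix_i$ satisfies
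$$\dot\zeta=-e^{-\mathrm i\theta}\Lambda\zeta-\Lambda\sum_iv_ie_i .$$
Therefore $|\zeta(t)|\ge|\zeta(0)|-|\Lambda|\,\|v\|_1\int_0^\infty\epsilon$. The right side is positive if $|\zeta(0)|$ is large, whereas consensus would force $\zeta\to0$. A common translation of the initial states leaves $\zeta(0)$ unchanged and produces any root average. ∎

Thus, for $p\ge2$, the least order for which Theorem 1 holds on all strongly connected networks of $n$ agents is exactly $n+1$.

### 3.4 Componentwise Outputs without Monotonicity

For componentwise outputs, a change of variables leads to a perturbed version of the system $\dot z=f(-Lz)$ studied in [3]. We adapt the maximum principle used there.

**Theorem 4.** *Let $g(s)=(g_1(s_1),\dots,g_p(s_p))$ with continuous $g_l$, let the thresholds be integrable, and let $\mathcal G$ have a directed spanning tree. If*
$$(s-\nu_l)\big(g_l(s)-g_l(\nu_l)\big)>0\quad\text{for all }s\ne\nu_l\text{ and all }l, \tag{13}$$
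*then $\nu$ is a consensus point. If $\mathcal G$ is not strongly connected, (13) is also necessary.*

**Proof:** Fix a coordinate $l$, and let $x,\hat y\in\mathbb R^n$ collect this coordinate over all agents. The range of $L$ consists of the vectors with zero root average. So we can choose $z(0)$ with $x(0)=Lz(0)$. Setting $\dot z=-\hat y$ gives $x=Lz$ for all time. Let $\overline z=\max_iz_i$ and $\underline z=\min_iz_i$. For almost every $t$, the derivative of $\overline z$ equals $\dot z_i$ at a maximizing index $i$, and there $x_i=(Lz)_i\ge0$.

Under (13), it follows that $\dot{\overline z}\le\epsilon$, and similarly $\dot{\underline z}\ge-\epsilon$. Thus $z$ is bounded in every coordinate, and Lemma 4 excludes Zeno behavior. These inequalities also show that $\overline z$ and $\underline z$ converge.

The time translates of $z$ are bounded and equi-Lipschitz. Some sequence of them, with shifts tending to infinity, converges locally uniformly to a solution of $\dot\zeta_i=-g_l((L\zeta)_i)$ on $\mathbb R$. Its largest entry is constantly $\lim\overline z$, and its smallest is constantly $\lim\underline z$. If $\zeta_i(0)$ is largest, then $\zeta_i$ has a maximum in time at $0$, so $\dot\zeta_i(0)=0$. By (13), $(L\zeta(0))_i=0$, and so every in-neighbor of $i$ is also largest at time $0$. Following paths backwards, every root is largest. By the same argument, every root is smallest. Hence $\overline z-\underline z\to0$ and $x=Lz\to0$.

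Conversely, suppose that $\mathcal G$ is not strongly connected and (13) fails for some $l$. Start all other coordinates at zero. If $g_l$ has a nonzero zero, use the stationary state from the proof of Theorem 2. Otherwise $g_l<0$ on $(0,\infty)$ or $g_l>0$ on $(-\infty,0)$, and by symmetry we may assume the former.

Take $z_i(0)=0$ on $\mathcal C_1$ and $z_i(0)=R>\int_0^\infty\epsilon$ elsewhere, and set $x(0)=Lz(0)$. The roots keep $x_i=z_i=0$. Now $\dot{\overline z}\ge-\epsilon$, so $\overline z\ge R-\int_0^\infty\epsilon>0$ as long as the solution exists. Since $\ker L=\operatorname{span}\{\mathbf 1\}$, the vector $x=Lz$ cannot tend to zero. ∎

### 3.5 Decay Rates and Inter-Event Times

How the thresholds affect decay rates and inter-event times is raised as a question in [10]. The following partial answer extends the threshold-versus-rate argument of [7] for linear outputs.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Suppose that, near the root average $\nu$, the map $g$ is $K$-Lipschitz and $(s-\nu)^\top(g(s)-g(\nu))\ge\varrho\|s-\nu\|^2$ with $\varrho>0$. Put $\lambda=\gamma\varrho^2/(2cK)$. Let $\phi$ be a positive nonincreasing $C^1$ function with $\limsup_{t\to\infty}(-\dot\phi/\phi)<\lambda$ and $\epsilon=O(\phi)$. Then, along each trajectory with root average $\nu$:*

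*(i) $\|x_i(t)-\nu\|=O(\phi(t))$ for all $i$;*

*(ii) if also $\phi=O(\epsilon_i)$ for all $i$, the inter-event times of every agent have a positive lower bound.*

**Proof:** The origin is isolated in the convex set $Z$, so $Z=\{0\}$. By Theorem 1 or 2, all states tend to zero, and we may work near the origin.

(i) Choosing $z=s+(b-g(s))/(2K)$ gives $\Gamma(s,b)\ge\|b-g(s)\|^2/(4K)$ for small $s$ and $b$. Also $\varrho r^2\le\langle x,\Pi y\rangle_\xi$, so $\|\Pi y\|_\xi\ge\varrho r$. Lemmas 1–3 and $c\ge2$ now yield
$$E(x)\ge\frac{1}{2cK}\langle y,L_{\mathcal C}y\rangle_\xi\ge\lambda r^2 .$$
Hence $\dot r\le-\lambda r+\|w\|_\xi$ for large $t$. If (i) holds for the earlier components, then $w=O(\phi)$, and
$$\frac{d}{dt}\frac r\phi\le-\Big(\lambda+\frac{\dot\phi}{\phi}\Big)\frac r\phi+C .$$
So $r/\phi$ is bounded, and (i) follows by induction.

(ii) By (i), $\hat y_j=y_j+e_j=O(\phi)$, so $\dot x_i=O(\phi)$. For a late finite interval of length $\Delta=t^i_{k+1}-t^i_k$,
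$$\phi(t^i_k)e^{-\lambda\Delta}\le\phi(t^i_{k+1})\le C\|y_i(t^i_{k+1})-y_i(t^i_k)\|\le C'\phi(t^i_k)\Delta ,$$
with $C'$ independent of $k$. Thus $\Delta e^{\lambda\Delta}\ge1/C'$. The earlier intervals are finitely many and have positive length. ∎

**Remark 3.** The thresholds of [10] with a common $\beta<2\lambda$ give both exponential convergence and a positive minimum inter-event time. The thresholds $\epsilon_i(t)=\alpha_i\exp(-t/\ln(3+t))$ satisfy the conditions for every $\lambda>0$, so they require no knowledge of the network. The lower bound in (ii) may depend on the initial state.

## 4 EXAMPLES

**A misaligned saturating sensor.** Let $B$ be a planar rotation through an angle $\theta$ with $|\theta|\le\pi/(c+1)$. Let $Q\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $N_Q(y)$ be its normal cone at $y$. Define $g(s)$ as the point $y\in Q$ with
$$s\in B^{-1}y+N_Q(y).$$
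Since $v^\top B^{-1}v=\cos\theta\,\|v\|^2$ and $\cos\theta>0$, this variational inequality has a unique solution, which is Lipschitz in $s$ [22]. We have $g(s)=Bs$ whenever $Bs\in Q$. For $\theta\ne0$, the map $g$ is therefore neither componentwise nor a gradient.

Write $s_q=B^{-1}y_q+n_q$ with $n_q\in N_Q(y_q)$. A cycle sum of $g$ is then a cycle sum of $B$ plus the nonnegative terms $n_q^\top(y_q-y_{q-1})$. By (12), Assumption 1 holds, and Assumption 2(c) holds because $Q$ is bounded.

The level sets are $B^{-1}y+N_Q(y)$. The cone $N_Q(y)$ contains no line, and it equals $\{0\}$ exactly when $y$ is an interior point. Hence, for any thresholds allowed in (3), $\nu$ is a consensus point if and only if

- $B\nu\in Q$, when $\mathcal G$ is strongly connected;
- $B\nu\in\operatorname{int}Q$, otherwise.

The seven-agent network in [10] has components of four and three agents, so $c\le4$. The result covers misalignments up to $36^\circ$ on that network, and up to $60^\circ$ on every connected undirected graph.

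**A nonmonotone output.** For $p=1$ and $g(s)=s^3-3s$,
$$g(s)-g(\nu)=(s-\nu)(s^2+\nu s+\nu^2-3).$$
Condition (13) holds exactly when $|\nu|>2$. With integrable thresholds, these are precisely the consensus points on every digraph that has a spanning tree and is not strongly connected.

## 5 CONCLUSION

For continuous outputs that are cyclically monotone of order one more than the cycle index, and under Assumption 2, we characterized the consensus points of the event-triggered controller by the level sets of the output map. Directed rings show that this order cannot be lowered in general. We do not know whether Assumption 2 can be removed for unbounded outputs that are not gradients. The least order needed for a single fixed choice of weights also remains open.
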